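# Limits of Finite-Order Interval Prediction for Continuous-Time Systems with Parametric Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval prediction is studied for linear parameter-varying systems with an unmeasured, arbitrarily varying parameter, under the hypothesis that the admissible trajectories are uniformly bounded. A predictor may be nonlinear, time-varying or hybrid, provided that it reads the input causally and its finitely many states depend on the input continuously. It is shown that bounded estimates are unattainable in general. Every system of dimension $n$ has a predictor of order $n+2$ whose intervals grow at most linearly in time. For an explicit six-dimensional system, every predictor of finite order has at least linear growth on some exactly known input that keeps all trajectories bounded. For a marginally stable planar oscillator with uncertain stiffness, the optimal growth is $\sqrt t$ up to a logarithm. When these two systems are given a decay rate $\varepsilon$, the optimal ratios of interval width to peak state, for a fixed order $m\ge n+1$, are $\Theta(1/\varepsilon)$ and $\Theta(1/\sqrt\varepsilon)$. For the oscillator, $\Theta(1/\sqrt\varepsilon)$ states are necessary and sufficient to keep this ratio bounded.

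## I. Introduction

Safe planning under uncertainty requires an enclosure of everything that a plant may do. An interval predictor computes such an enclosure from bounds on the initial state and the input. Unlike an interval observer [2], it has no measurements with which to correct accumulated overestimation.

Leurent, Efimov, Raïssi and Perruquetti [1] formulate the following problem for linear parameter-varying (LPV) systems: given that the state is bounded for the applied inputs, generate bounded interval estimates. They solve it with a predictor of order $2n$ when certain linear matrix inequalities are also feasible. That predictor was later used in predictive control, where it is driven by a known control signal [3]. It is natural to ask whether a better design could dispense with the additional condition.

The known obstructions concern particular representations. Complex poles can rule out a constant cooperative change of coordinates, but time-varying [4] or redundant [5] coordinates remove the difficulty. Polytopic Lyapunov functions can require arbitrarily many facets [6], but a predictor need not propagate a polytope. The closest work is that of Bako and Andrieu [7]. They derive the tightest interval estimator of a time-invariant system and observe that it is in general infinite-dimensional. None of these results excludes a finite-order predictor that is merely bounded, or accurate within a constant factor.

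The objective of this paper is to determine what predictors of finite order can achieve, without restrictions on their structure.

- Linear growth of the intervals is always achievable when the trajectories are uniformly bounded (Theorem 1). For one explicit system, nothing better is achievable (Theorem 2). Hence the problem of [1] has no general finite-order solution under its standing hypotheses.
- The obstruction is already present with two states and one parameter entering affinely. For such an oscillator, Theorem 3 gives the growth rate and the order needed for a constant overestimation factor.

The lower bounds apply the Borsuk–Ulam theorem to a continuous encoder, as in nonlinear approximation [8]. One application produces only a bounded error. To make the errors accumulate, every ambiguous input pulse is followed by an echo that nearly cancels its effect on the plant, whatever the parameter does. The predictor cannot verify the cancellation. The analysis of the oscillator also uses the classical extremal norm and worst-case switching law [10], [11].

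## II. Preliminaries

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and the $L_p$ or $\ell_p$ norm is $\|\cdot\|_p$. Vector inequalities are elementwise. We write $1_I$ for the indicator of $I$, $\operatorname{Var}$ for total variation, and $\mathbb S^m$ for the unit sphere of $\mathbb R^{m+1}$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

### A. Antipodal points

**Lemma 1** (Borsuk–Ulam [14]). *For every continuous $F:\mathbb S^m\to\mathbb R^m$ there is $\sigma$ with $F(\sigma)=F(-\sigma)$.*

### B. Inscribed polygons

For a nonempty compact convex set $E\subset\mathbb R^2$, let $\|E\|=\max_{x\in E}|x|$. Take $K$ points at fixed, equally spaced angles on the circle $|x|=2\|E\|$. Let $\mathcal D(E)\subset E$ be the convex hull of their nearest points in $E$.

**Lemma 2** ([12], [13]). *These $K$ nearest points depend continuously on $E$ in the Hausdorff metric. The Hausdorff distance between $\mathcal D(E)$ and $E$ is at most $C\|E\|/K^2$.*

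*Proof.* Continuity follows from the uniqueness of nearest points. Suppose $\|E\|>0$, and let $x$ maximize $\nu^\top x$ over $E$, where $|\nu|=1$. Choose $\lambda\ge\|E\|$ so that $s=x+\lambda\nu$ lies on the circle. Let $s'$ be the closest of the $K$ points to $s$, and let $x'$ be its nearest point in $E$. Since $(s'-x')^\top(x-x')\le0$,
$$\lambda\nu^\top(x-x')\le|s-s'|\,|x-x'|\le|s-s'|^2\le C\|E\|^2/K^2.\qquad\blacksquare$$

## III. Problem statement

Consider the system
$$\dot x(t)=A(\theta(t))x(t)+Bd(t),\qquad x(t)\in\mathbb R^n,\quad t\ge0.\tag{1}$$
Here $\theta$ is an arbitrary measurable signal with values in a compact set $\Pi$, and $A$ is continuous. The transition matrix is denoted by $\Phi_\theta(t,s)$.

**Assumption 1.** Vectors $\underline x_0,\overline x_0$ and bounded measurable signals $\underline d,\overline d$ are given, with $\underline x_0\le x(0)\le\overline x_0$ and $\underline d\le d\le\overline d$.

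These bounds are called the *data*, and trajectories consistent with them are *admissible*. The input is *known* if $\underline d=\overline d$. Let $R$ be the supremum of $|x(t)|$ over all $t$ and all admissible trajectories.

**Assumption 2.** $R<\infty$.

These are the standing hypotheses of [1], with boundedness understood uniformly. The third hypothesis of [1] places $A(\Pi)$ in a polytope written around a Metzler matrix. It can always be met with the zero matrix and the vertices of an enclosing box.

**Definition.** A *predictor of order $m$* has a state $\xi(t)\in\mathbb R^m$, initialized from $\underline x_0,\overline x_0$, with three properties.

1. For $s\le t$, the state $\xi(t)$ is determined by $s$, $t$, $\xi(s)$ and the restrictions of $\underline d,\overline d$ to $[s,t]$. It is continuous in these restrictions for the $L_\infty$ norm.
2. The estimates $\underline x(t),\overline x(t)$ are arbitrary functions of $(t,\xi(t))$.
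3. For all data, every admissible trajectory satisfies $\underline x(t)\le x(t)\le\overline x(t)$ for all $t\ge0$.

Property 1 holds for every forward complete, locally Lipschitz differential equation, including those of [1]. It also allows continuous updates at prescribed instants. Some regularity is necessary, since otherwise one real number could encode the whole input history. Algorithms that can reread that history are not covered.

### A. The goal

Let $w(t)=|\overline x(t)-\underline x(t)|$. We seek the slowest growth of $w$ that can be guaranteed under Assumptions 1 and 2. We also consider systems satisfying
$$\|\Phi_\theta(t,s)\|\le Me^{-\varepsilon(t-s)}\qquad\text{for all }\theta\text{ and }t\ge s.\tag{2}$$
For $\varepsilon>0$, the *overestimation factor* $\kappa_m$ is the infimum of those $\kappa$ for which some predictor of order $m$ gives $w(t)\le\kappa R$ for all data and all $t$. It is nonincreasing in $m$. The criterion is lenient, since it compares the width with the peak of the state. The exact interval hull has $w\le2\sqrt n\,R$.

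### B. A motivation example

For the scalar example of [1], the predictor given there is exact. The next case is an oscillator with uncertain stiffness:
$$\dot x=\begin{bmatrix}-\varepsilon&1\\-\theta&-\gamma-\varepsilon\end{bmatrix}x+\begin{bmatrix}0\\1\end{bmatrix}d,\qquad\theta\in[1,4],\quad\varepsilon\in[0,1].\tag{3}$$
The lateral vehicle model of [1], at constant speed and with a known heading gain, is also a damped oscillator with uncertain stiffness.

We choose $\gamma$ so that $\varepsilon$ is the exact worst-case decay rate. Consider
$$k''+\gamma k'+\theta k=0\tag{4}$$
under the switching law $\theta_*=4$ for $kk'<0$ and $\theta_*=1$ for $kk'>0$. For $\gamma\in[0,1]$, the solution starting at $(k,k')=(1,0)$ crosses two quadrants in the times
$$\tau_1=\frac{\pi/2+\arcsin(\gamma/4)}{\sqrt{4-\gamma^2/4}},\qquad\tau_2=\frac{\arccos(\gamma/2)}{\sqrt{1-\gamma^2/4}},$$
and arrives at $(-2e^{-\gamma(\tau_1+\tau_2)/2},0)$. Since $\tau_1+\tau_2\ge7\pi/12>2\ln2$, there is $\gamma\in(0,1)$ with $\gamma(\tau_1+\tau_2)=2\ln2$. We fix this value, $\gamma\approx0.63$. The solution, denoted by $k_*$, then has period $P=2(\tau_1+\tau_2)$ and satisfies $k_*(\tau+P/2)=-k_*(\tau)$. This example is resolved in Section V.

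## IV. Optimal rates for general LPV systems

### A. A predictor with linear growth

The upper bound combines a nominal simulation with a norm estimator in the sense of [9].

**Theorem 1.** *(i) Every system (1) has a predictor of order $n+2$, given by a differential equation, such that $w(t)\le C(1+t)R$ under Assumptions 1 and 2. The constant depends only on the system.*

*(ii) If (2) holds with $\varepsilon\in(0,1]$, then $\kappa_{n+1}\le C/\varepsilon$. The constant depends only on $M$, $L=\max_\Pi\|A\|$ and the dimensions.*

*Proof.* Let $x_c,d_c$ be the midpoints of the data, and let $\varrho=(\overline d-\underline d)/2$. Fix $\theta_0\in\Pi$ and simulate the admissible trajectory
$$\dot\zeta=A(\theta_0)\zeta+Bd_c,\qquad\zeta(0)=x_c.$$
The error $e=x-\zeta$ satisfies $\dot e=A(\theta)e+u$, where $u(t)$ belongs to
$$U(t)=\{(A(\vartheta)-A(\theta_0))\zeta(t)+Bv:\ \vartheta\in\Pi,\ -\varrho(t)\le v\le\varrho(t)\}.$$

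Choose $\tau_0>0$ with $\|e^{A(\theta_0)s}-I\|\le1/2$ for $0\le s\le\tau_0$. Raising the $i$-th component of $d_c$ by $\varrho_i$ on $[t,t+\tau_0]$ moves the state by at least $\frac12|B_i|\int_t^{t+\tau_0}\varrho_i$, where $B_i$ is the $i$-th column of $B$. This displacement is at most $2R$. Together with $|\zeta|\le R$, this gives
$$\int_t^{t+1}\max_{u\in U(s)}|u|\,ds\le CR.\tag{5}$$

Under (2), we have $|e|\le M\rho$, where
$$\dot\rho=-\varepsilon\rho+\max_{u\in U(t)}|u|,\qquad\rho(0)=|\overline x_0-x_c|.\tag{6}$$
Take the box with centre $\zeta$ and half-side $M\rho$. Then (5) proves (ii).

For (i), let $\mathcal V$ be the subspace of vectors $v$ with $\sup_{\theta,t}|\Phi_\theta(t,0)v|<\infty$. By concatenation of parameter signals, $\mathcal V$ is invariant under every $A(\vartheta)$. Let $\Omega$ be the orthogonal projection onto $\mathcal V^\perp$. For some $M$ and all $u$,
$$|\Phi_\theta(t,s)u|\le M|u|+e^{L(t-s)}|\Omega u|.$$
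Hence $|e|\le M\rho+\tilde\rho$ for all data, where $\rho$ solves (6) with $\varepsilon=0$ and
$$\dot{\tilde\rho}=L\tilde\rho+\max_{u\in U(t)}|\Omega u|,\qquad\tilde\rho(0)=\max_{\underline x_0\le x_0\le\overline x_0}|\Omega(x_0-x_c)|.$$
This defines the predictor.

Suppose $R<\infty$. Continue $x$ and $\zeta$ after a time $s$ with a common parameter signal and a common input. Their difference stays below $2R$, so $e(s)\in\mathcal V$. Thus $\Omega u=0$ almost everywhere along every admissible trajectory. Apply this to constant parameters from a countable dense subset of $\Pi$ and to inputs following a vertex of the input box. It follows that $\tilde\rho\equiv0$. Finally, (5) gives $\rho\le C(1+t)R$. $\blacksquare$

### B. Indistinguishable inputs

From now on the input is scalar. In all lower bounds, $\underline x_0=\overline x_0=0$.

**Lemma 3.** *Let $\sigma\mapsto d_\sigma$ be an odd map from $\mathbb S^m$ to smooth functions supported in $(0,T)$, continuous for the $L_\infty$ norm. Let $(h_l)_{l\ge0}$ be real and summable with $h_0=1$, and let $0\le a_b\le1$. For every predictor of order $m$ there are $\sigma_0,\sigma_1,\ldots\in\mathbb S^m$ such that, for the known input*
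$$d(t)=\sum_{b,l\ge0}a_bh_l\,d_{\sigma_b}(t-(b+l)T),\tag{7}$$
*the following holds for all $t$, all $\theta$ and all $p\in\mathbb R^n$:*
$$|p|\,w(t)\ge2\sum_{(b+1)T\le t}a_b\left|\int_0^Tp^\top\Phi_\theta(t,bT+s)B\,d_{\sigma_b}(s)\,ds\right|.\tag{8}$$

*Proof.* Suppose $\sigma_0,\ldots,\sigma_{b-1}$ have been chosen. They determine $\xi(bT)$. On $[bT,(b+1)T]$, the input is a function already determined, plus $a_bd_{\sigma_b}(\cdot-bT)$. So $\xi((b+1)T)$ is a continuous function of $\sigma_b$. By Lemma 1, choose $\sigma_b$ so that $-\sigma_b$ gives the same state.

Fix $t$ and a set $S$ of indices with $(b+1)T\le t$. Reverse these pulses and leave their echoes, the terms with $l\ge1$, unchanged:
$$d^S=d-2\sum_{b\in S}a_bd_{\sigma_b}(\cdot-bT).$$
By induction, $d^S$ and $d$ give the same predictor state at every multiple of $T$, and hence at $t$. The box at time $t$ therefore contains the response to every $d^S$. Subtract the responses for the two sets $S$ on which the integral in (8) is positive and negative, respectively. $\blacksquare$

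### C. Linear growth is unavoidable

Identify the complex symmetric $2\times2$ matrices, with the Frobenius norm, with $\mathbb R^6$. For $\varepsilon\in[0,1]$, consider
$$\dot X=(\mathrm i\theta^5-\varepsilon)X-qq^\top X-Xqq^\top+d\,I_2,\qquad q=\begin{bmatrix}\theta\\-1\end{bmatrix},\tag{9}$$
with $\Pi=\{0\}\cup\{\theta_j=2^{-j}:j\ge1\}$. Differentiating the norm shows that (2) holds with $M=1$. For $\varepsilon=0$, each constant $\theta_j$ has an undamped mode of frequency $\omega_j=32^{-j}$, while passing from one such mode to another dissipates energy.

**Theorem 2.** *For every $m$ there is $c_m>0$ with the following properties for the system (9).*

*(i) Let $\varepsilon=0$. For every predictor of order $m$ there is a smooth known input such that $\|d\|_\infty\le1$, $R\le1$ and $w(t)\ge c_m\lfloor t\rfloor$ for all $t\ge0$.*

*(ii) If $\varepsilon\in(0,1]$, then $\kappa_m\ge c_m/\varepsilon$.*

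*Proof.* **Step 1: the echo.** Identify summable sequences with power series in $Z$, so that $\|\cdot\|_1$ is submultiplicative. Put $\lambda_j=e^{\mathrm i\omega_j}$, $r_j=1-5^{-j}$ and
$$N_j=\frac{(1-r_j)\lambda_jZ}{1-r_j\lambda_jZ},\qquad\text{so that}\qquad1-N_j=\frac{1-\lambda_jZ}{1-r_j\lambda_jZ}.$$
Then $\|N_j\|_1=1$. The identity $(1-Z)N_j=(1-r_j)\lambda_jZ-(1-r_j\lambda_j)ZN_j$ gives $\|(1-Z)N_j\|_1\le3\cdot5^{-j}$. Define the product of notch filters
$$h=(1-Z)\prod_{j\ge1}(1-N_j)(1-\bar N_j),$$
where the bar conjugates the coefficients.

Each factor has norm at most 2. So including a factor of index $j$ changes the partial product by at most $3(4/5)^j$. The product therefore converges in $\ell_1$, is real, and has $h_0=1$. The same estimate holds with any one factor $1-N_j$ omitted. Since $\|(1-r_j\lambda_jZ)^{-1}\|_1=5^j$,
$$h=(1-\lambda_jZ)h^{(j)},\qquad\|h^{(j)}\|_1\le C5^j.\tag{10}$$

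**Step 2: the input.** Let $\sigma\mapsto y_\sigma$ be an injective linear map from $\mathbb R^{m+1}$ to smooth functions supported in $(0,1)$. Scale it so that $|y_\sigma|,|\dot y_\sigma|\le1$ for $\sigma\in\mathbb S^m$. Apply Lemma 3 with $T=1$, $d_\sigma=\dot y_\sigma$ and $a_b=a$, a small absolute constant.

Then $d=\dot y$, with $y(0)=0$ and $|y|,|d|\le Ca$. By (10), $y(s)=Y_j(s)-\lambda_jY_j(s-1)$, where $|Y_j|\le Ca5^j$ and $Y_j$ vanishes for $s\le0$. Consequently, for all $t$,
$$\left|\int_0^te^{-\mathrm i\omega_js}y\,ds\right|=\left|\int_{t-1}^te^{-\mathrm i\omega_js}Y_j\,ds\right|\le Ca5^j.\tag{11}$$

**Step 3: the width.** Let $\theta\equiv\theta_j$, and let $u$ be a real unit vector orthogonal to $q$. For any input,
$$u^\top X(t)u=\int_0^te^{(\mathrm i\omega_j-\varepsilon)(t-s)}d(s)\,ds.$$
Apply (8) to the real and imaginary parts, and average over $j$ with weights $2^{-j}$. This gives
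$$w(t)\ge a\sum_{b+1\le t}e^{-\varepsilon(t-b)}H(\varepsilon,\sigma_b),\qquad H(\varepsilon,\sigma)=\sum_j2^{-j}\left|\int_0^1e^{(\varepsilon-\mathrm i\omega_j)s}d_\sigma(s)\,ds\right|.\tag{12}$$
The Laplace transform of $d_\sigma$ is entire and nonzero, so it cannot vanish on a convergent sequence of distinct points. Hence the continuous function $H$ has a positive minimum on $[0,1]\times\mathbb S^m$. Both claims will follow from (12) once we show that $R\le Ca$.

**Step 4: boundedness for every parameter signal.** First let $\varepsilon=0$. Fix $\theta$, $t$ and a real unit vector $u$. On $[0,t]$ define
$$\dot p=qq^\top p,\qquad p(t)=u,\qquad\ell=q^\top p,\qquad\phi(s)=\int_s^t\theta^5.$$
Since $\frac{d}{ds}|p|^2=2\ell^2$, we have $0<|p|\le1$ and $\int_0^t\ell^2\le1/2$. Differentiate $e^{\mathrm i\phi}p^\top Xp$ and then integrate by parts:
$$u^\top X(t)u=\int_0^te^{\mathrm i\phi}|p|^2\dot y\,ds=y(t)-2\int_0^t\ell^2e^{\mathrm i\phi}y\,ds+\mathrm i\sum_j\omega_jJ_j,\tag{13}$$
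where
$$J_j=\int_0^t1_{\{\theta=\theta_j\}}|p|^2e^{\mathrm i\phi}y\,ds.$$

We replace the indicator by a smooth function of $p$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\frac18,\frac18]$ and to 0 outside $(-\frac14,\frac14)$. Put
$$\chi_j(p)=|p|^2\beta(2^jp_2/p_1-1),$$
with $\chi_j=0$ when $p_1=0$. Then $|\nabla\chi_j|\le C2^j|p|$. All other points of $\Pi$ are at distance at least $\theta_j/2$ from $\theta_j$. So at each time one of three cases occurs.

- $\theta=\theta_j$ and $|p_2-\theta_jp_1|\le\theta_j|p_1|/8$. Then $\chi_j=|p|^2$ and $\dot\chi_j=2\ell^2$.
- $\theta\ne\theta_j$ and $|p_2-\theta_jp_1|\ge\theta_j|p_1|/4$. Then $\chi_j=\dot\chi_j=0$.
- Neither holds, in which case $|\ell|\ge\theta_j|p_1|/8$. Then $|p|\le2|p_1|+|\ell|\le C2^j|\ell|$.

Since $|\dot p|\le2|\ell|$, in every case
$$\left|1_{\{\theta=\theta_j\}}|p|^2-\chi_j\right|+\left|\frac{d}{ds}\left(\chi_je^{\mathrm i\phi+\mathrm i\omega_js}\right)\right|\le C4^j\ell^2$$
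almost everywhere. The replacement therefore changes $J_j$ by at most $Ca4^j$. The new integral pairs $e^{-\mathrm i\omega_js}y$ with a function of modulus at most 1 and variation at most $C4^j$. Integration by parts and (11) give $|J_j|\le Ca20^j$.

As $\omega_j=32^{-j}$, the modulus of (13) is at most $Ca$. Polarization then gives $|X(t)|\le Ca$.

For $\varepsilon>0$, compare $X$ with the solution $X^0$ for $\varepsilon=0$ under the same $\theta$ and $d$. Their difference obeys (9) with the forcing $-\varepsilon X^0$ in place of $dI_2$. By (2), it is bounded by $\sup|X^0|\le Ca$. $\blacksquare$

**Remark 1.** Theorems 1 and 2 match in $t$ and in $\varepsilon$. In the worst case, a predictor of any fixed order improves on the norm bound (6) by at most a constant factor. This holds even when the initial state and the input are known exactly.

## V. Prediction for an oscillator with uncertain stiffness

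The system (9) uses an infinite set of isolated parameter values. We now return to (3), where $A(\Pi)$ is a segment.

**Theorem 3.** *Consider the system (3), with $\gamma$ and $P$ as in Section III-B.*

*(i) Let $\varepsilon=0$. Some predictor of order 3 gives $w(t)\le C(1+\sqrt t)R$. For every predictor of order $m$ there is a smooth bounded known input with $R<\infty$ and*
$$w(t)\ge\frac{c\sqrt t}{m\ln t}\qquad\text{for all }t\ge P.$$

*(ii) Let $\varepsilon\in(0,1]$. Then $\kappa_3\le C/\sqrt\varepsilon$, and*
$$\kappa_m\ge\frac{c}{m\sqrt\varepsilon}\quad\text{for }1\le m\le\varepsilon^{-1/2},\qquad\kappa_m\le C\quad\text{for }m\ge3\lceil\varepsilon^{-1/2}\rceil+5.$$

The proof occupies the next four subsections.

### A. Impulse responses

For $p\in\mathbb R^2$, we have $p^\top\Phi_\theta(t,t-\tau)B=e^{-\varepsilon\tau}k(\tau)$. Here $k$ solves (4) with the coefficient $\theta(t-\tau)$, and $k(0)=p_2$, $k'(0)=p_1-\gamma p_2$. Every solution of (4) arises in this way, and we call it a *kernel*. Write $\mathbf k=(k,k')$ and $g=(1-\theta)k$, and let $g_*$ correspond to $k_*$.

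Let $\zeta$ be the trajectory for $\theta\equiv1$ with the same input and initial state as $x$, and put $z=\zeta_1$. Then $x-\zeta$ obeys (3) with the input $(1-\theta)z$, so
$$p^\top(x(t)-\zeta(t))=\int_0^te^{-\varepsilon\tau}g(\tau)z(t-\tau)\,d\tau.\tag{14}$$

The polar angle of a nonzero $\mathbf k$ decreases at a rate between $1/2$ and $5$. In particular, the closed orbit of $k_*$ meets each ray from the origin once. Let $W$ be positively homogeneous of degree one and equal to 1 on this orbit. Then $c|\mathbf k|\le W\le C|\mathbf k|$.

Within each quadrant, Euler's identity and the conservation of $W$ under $\theta_*$ give $\partial W/\partial k'=Wk'/D$, where $D=k'^2+\gamma kk'+\theta_*k^2$. Therefore, along any kernel,
$$W'=-W\,|\theta-\theta_*(\mathbf k)|\,|kk'|/D\le0.\tag{15}$$
This proves (2) with an absolute constant $M$. The next lemma says that a kernel which loses little is almost periodic.

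**Lemma 4.** *Let $k$ be a kernel with $W\le1$ at $\tau=0$. Suppose $W$ decreases by $\Delta$ on an interval $I\subset[0,\infty)$ of length at most $2P$. Then there are $r\in[0,1]$ and $\psi$ with*
$$\int_I|g(\tau)-rg_*(\tau+\psi)|\,d\tau\le C\sqrt\Delta.$$
*Consequently, if such intervals $I_b$ cover almost every point at most twice, the corresponding errors $\eta_b$ satisfy $\sum_b\eta_b^2\le C$.*

*Proof.* Assume $k\not\equiv0$. Choose $r$ and $\psi$ so that $k$ and $rk_*(\cdot+\psi)$ have the same state at the start of $I$. On $I$, both $W$ and $|\mathbf k|$ are comparable to $r$.

Put $N=\int_I|\theta-\theta_*(\mathbf k)|$. For any $\eta>0$, the subset of $I$ where $|kk'|\le\eta|\mathbf k|^2$ has measure at most $C\eta$. Using (15) on its complement gives $N\le C\eta+C\Delta/(r\eta)$. Hence $N\le C\sqrt{\Delta/r}$.

Now take the polar angle as the independent variable. The derivatives of $\tau$ and of $\ln|\mathbf k|$ depend only on the angle and on $\theta$, and are Lipschitz in $\theta$. The two solutions thus reach each angle at times, and with logarithmic radii, that differ by at most $CN$. It follows that $|k-rk_*(\cdot+\psi)|\le CrN$ on $I$, and that the solutions occupy different quadrants for a total time at most $CN$. The integral is therefore at most $CrN\le C\sqrt\Delta$. $\blacksquare$

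### B. The lower bounds

**The pulses.** For $\sigma\in\mathbb S^m$, the polynomial $\pi_\sigma$ of degree at most $m$ with coefficient vector $\sigma$ is nonzero at $m$ or more of the points $1,\ldots,2m$. By compactness, the $m$-th largest of the numbers $|\pi_\sigma(i)|$ is at least some $\lambda>0$ independent of $\sigma$. Let $u_i(\sigma)$ be $\pi_\sigma(i)/\lambda$ clipped to $[-1,1]$. These functions are odd and continuous, and at each $\sigma$ at least $m$ of them have modulus 1.

On $(-P/2,P/2)$, the function $g_*$ is the sum of a jump of $-3$ at zero and a function with some Lipschitz constant $\Lambda$. Fix $0<\tau_0<\min\{P/2,1/\Lambda\}$ and a nonzero smooth $\beta_0$ supported in $(0,1)$. Define
$$y_\sigma(s)=\frac{\tau_0}{2m}\sum_{i=1}^{2m}u_i(\sigma)\,\beta_0\!\left(\frac{2ms}{\tau_0}-i+1\right),\qquad z_\sigma(s)=e^{-\varepsilon s}\dot y_\sigma(s).$$
Then $|\dot y_\sigma|\le C$, $|\dot z_\sigma|\le Cm$ and $\|y_\sigma\|_1\ge c/m$.

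The $P$-periodic convolution $G_\sigma=g_**\dot y_\sigma$ satisfies $|G_\sigma+3y_\sigma|\le\Lambda\|y_\sigma\|_1$ on $[0,\tau_0]$. Hence
$$\int_0^P|G_\sigma|\ge2\|y_\sigma\|_1\ge c/m.\tag{16}$$

Let $d_\sigma=[(\partial_s+\varepsilon)^2+\gamma(\partial_s+\varepsilon)+1]z_\sigma$. The response to this pulse for $\theta\equiv1$ is $(z_\sigma,\dot z_\sigma+\varepsilon z_\sigma)$, which vanishes after the pulse. Apply Lemma 3 with $T=P$, $h_1=-e^{-\varepsilon P}$ and $h_l=0$ for $l\ge2$.

**The width.** For the kernel $k_*(\cdot+\psi)$, formula (14) shows that the integral in (8) equals $e^{-\varepsilon(t-bP)}G_{\sigma_b}(t-bP+\psi)$. The corresponding $p$ satisfies $|p|\le C$. Average (8) over $\psi\in[0,P]$ and use (16):
$$w(t)\ge\frac cm\sum_{(b+1)P\le t}a_be^{-\varepsilon(t-bP)}.\tag{17}$$

**The true state.** Take any $\theta$ and any unit vector $p$. If $(b+2)P\le t$, then pulse $b$ and its echo contribute to (14) the amount
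$$a_be^{-\varepsilon(t-bP)}\int_0^P\big[g(t-bP-s)-g(t-bP-P-s)\big]\dot y_{\sigma_b}(s)\,ds.$$
The bracket vanishes for a $P$-periodic function. So the integral has modulus at most $C\eta_b$, with $\sum_b\eta_b^2\le C$ by Lemma 4 and homogeneity. At most two pairs are unfinished at time $t$, and they contribute at most $C$. Also $|\zeta|\le Cm$. The Cauchy–Schwarz inequality gives
$$R\le Cm+C\sup_t\Big(\sum_{bP\le t}a_b^2e^{-2\varepsilon(t-bP)}\Big)^{1/2}.\tag{18}$$

Thus the predictor accumulates the amplitudes in $\ell_1$, while the plant accumulates them at most in $\ell_2$.

For $\varepsilon=0$, the square-summable choice $a_b=(b+3)^{-1/2}/\ln(b+3)$ proves the lower bound in (i). For $\varepsilon>0$ and $m\le\varepsilon^{-1/2}$, the choice $a_b=1$ gives $\sup w\ge c/(m\varepsilon)$ and $R\le C/\sqrt\varepsilon$. This proves the lower bound in (ii).

### C. A predictor of order three

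The upper bound rests on a converse to (18): boundedness for all parameter signals forces square integrability of the nominal response.

**Lemma 5.** *Let $\varepsilon=0$ and $x(0)=0$, and let $d$ be bounded and vanish outside $[0,T]$. If $|x(t)|\le R$ for all $\theta$ and all $t\le T$, then $\|z\|_2\le CR$.*

*Proof.* By (2), $|x(t)|\le CR$ for all $t$. In particular, $|z|,|\dot z|\le CR$. Fix $t\ge T+P/2$ and write $\langle f\rangle=\int_0^\infty f(\tau)\,d(t-\tau)\,d\tau$. Two estimates are available.

- **(a)** If $k$ is a kernel with $W\le1$ and $\tau'\ge0$, then $|\langle k1_{[\tau',\infty)}\rangle|\le CR$. Indeed, this is a linear functional of norm at most $C$ evaluated at an admissible state.
- **(b)** If $I$ has length at most $P$, then $|\langle f1_I\rangle|\le CR(\sup_I|f|+\operatorname{Var}_If)$. Indeed, $d=\ddot z+\gamma\dot z+z$ has integral $O(R)$ over every interval of that length.

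*Shifting one switch.* The kernel $k_*$ switches from $\theta=1$ to $\theta=4$ at time 0. Make this switch at a small time $u$ instead, of either sign. The state at time $u$ is $(1,-u)+O(u^2)$. The solution for $\theta=4$ through this state has $k'=0$ at a time $3u/4+O(u^2)$, which is continuous in $u$, and its value there is $1+O(u^2)$. Hence, for every small $\eta$, some kernel equals $k_*$ before $-C|\eta|$ and equals $rk_*(\cdot+\eta)$ after $C|\eta|$, with $|r-1|\le C\eta^2$.

*Shifting all switches.* Let $I_j=[jP/2,(j+1)P/2]$ for $j\ge0$. Take a finitely supported sequence with $\eta_{-1}=\eta_0=0$ and $\sum\eta_j^2\le c_0$, where $c_0$ is a small absolute constant. Put $\bar\eta_j=|\eta_{j-1}|+|\eta_j|+|\eta_{j+1}|$.

Apply the preceding construction at each junction, with the shift $\eta_j-\eta_{j-1}$. The resulting kernel $k$ equals $r_jk_*(\cdot+\eta_j)$ on $I_j$, except within $C\bar\eta_j$ of the endpoints. Moreover, $r_0=1$ and $\sum|r_j-r_{j-1}|\le1/2$.

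On each exceptional piece, these two functions have bounded second derivatives and agree to first order at one end. Also, $k_*''$ has bounded variation over a period. Therefore $f_j=k-r_j(k_*+\eta_jk_*')$ satisfies
$$\sup_{I_j}|f_j|+\operatorname{Var}_{I_j}f_j\le C\bar\eta_j^2.$$
With $\alpha_j=\langle k_*'1_{I_j}\rangle$, we have
$$\sum_jr_j\eta_j\alpha_j=\langle k\rangle-\sum_jr_j\langle k_*1_{I_j}\rangle-\sum_j\langle f_j1_{I_j}\rangle.$$
The three terms on the right are $O(R)$: the first by (a), the second by (a) and summation by parts, and the third by (b). Now $\alpha_0=0$, only finitely many $\alpha_j$ are nonzero, and $r_j\ge1/2$. Choosing $\eta_j$ proportional to $\alpha_j$ gives $\sum_j\alpha_j^2\le CR^2$.

*Deconvolution.* Put $v=k_*'1_{[0,P/2]}$, so that $\alpha_j=(-1)^j(v*d)(t-jP/2)$. Integrating the last bound over $t\in[T+P/2,T+P]$ gives $\|v*d\|_2\le CR$. In the sense of distributions, $v*d=\mu*z$, where
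$$\mu=v''+\gamma v'+v=-4\delta_0-\delta_{P/2}+3f,\qquad f=-k_*'1_{[0,\tau_1]}.$$
The function $f$ is a probability density. So the Fourier transforms satisfy
$$|\hat\mu(\omega)|\ge3(1-|\hat f(\omega)|)>0\qquad\text{for }\omega\ne0.$$
Moreover, $\hat\mu(0)=-2$, and $\hat f$ tends to zero at infinity. Hence $\inf|\hat\mu|>0$. Since $z$ decays exponentially after $T$, Plancherel's theorem completes the proof. $\blacksquare$

Now let $\varepsilon\in[0,1]$, and take any data with $R<\infty$. Let $x^0$ be the response to $d_c$ from the zero state. By (2), $|x^0|\le CR$ for all $\theta$. Let $z$ be its first component for $\theta\equiv1$.

For each $T$, the function $e^{\varepsilon(s-T)}x^0(s)$ solves (3) with $\varepsilon=0$ and the input $e^{\varepsilon(s-T)}d_c(s)$. Lemma 5, applied to this input cut off at $T$, gives $\int_0^Te^{-2\varepsilon(T-s)}z^2\,ds\le CR^2$. The Cauchy–Schwarz inequality on consecutive intervals of length at most $1/\varepsilon$ yields
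$$\int_0^te^{-\varepsilon(t-s)}|z(s)|\,ds\le CR\min\{\sqrt t,\varepsilon^{-1/2}\}.\tag{19}$$

Next, perturb $d_c$ by $\varrho$ times the sign of the kernel $k_*(\cdot+\psi)$. This shows that
$$\int_0^te^{-\varepsilon\tau}|k_*(\tau+\psi)|\,\varrho(t-\tau)\,d\tau\le CR.$$
Averaging over $\psi$ gives
$$\int_0^te^{-\varepsilon(t-s)}\varrho(s)\,ds\le CR.\tag{20}$$

Use the predictor (6) with $\theta_0=1$, which has order 3. Its forcing term is at most $3|\zeta_1|+\varrho$, and $\zeta_1-z$ is an exponentially decaying free response of size $O(R)$. By (19) and (20),
$$w(t)\le CR\big(1+\min\{\sqrt t,\varepsilon^{-1/2}\}\big).$$
This proves both claims about order 3.

### D. A predictor with a constant factor

Let $\varepsilon>0$ and $K=\lceil\varepsilon^{-1/2}\rceil$. Here $\zeta$ denotes $x^0$ for $\theta\equiv1$, and $z=\zeta_1$. The predictor stores $\zeta$, the running maximum $\bar\zeta$ of $|\zeta|$, and the solution of
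$$\dot\rho=-\varepsilon\rho+\varrho,\qquad\rho(0)=\max_{\underline x_0\le x_0\le\overline x_0}|x_0|.$$
Then $|x-x^0|\le M\rho$, and (20) gives $\bar\zeta+\rho\le CR$. It remains to enclose $e=x^0-\zeta$.

**Averaging the input.** Divide each unit time interval into $K$ equal cells, and let $\tilde z$ equal the mean of $z$ on each cell. Let $\tilde e$ be the response of (3) to $(1-\theta)\tilde z$ from the zero state.

Since $|\dot z|\le2\bar\zeta$, the difference $z-\tilde z$ is $O(\bar\zeta/K)$ on completed cells, and its primitive is $O(\bar\zeta/K^2)$. On each unit interval, split $g$ as in Lemma 4. The periodic part has bounded variation and can be integrated by parts. At every integer time $b$, this gives
$$|e(b)-\tilde e(b)|\le C\bar\zeta\sum_{j<b}e^{-\varepsilon j}\left(\frac1{K^2}+\frac{\eta_j}K\right)\le C\bar\zeta.\tag{21}$$

**Propagating a polygon.** Let $\mathcal S_b(Y)$ be the closed convex hull of all values $\tilde e(b+1)$ reachable from $\tilde e(b)\in Y$. This set depends continuously on $Y$ and on the $K$ cell integrals of $z$. The predictor accumulates these integrals in $K$ states, which it resets at integer times.

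The exact hulls satisfy $E_0=\{0\}$ and $E_{b+1}=\mathcal S_b(E_b)$. The predictor instead stores the $K$ points defining
$$Y_0=\{0\},\qquad Y_{b+1}=\mathcal D(\mathcal S_b(Y_b)),$$
together with the running maximum $\bar Y$ of $\|\mathcal S_b(Y_b)\|$, initially zero. In total it has $3K+5$ states. They depend continuously on the input by Lemma 2.

By induction, $Y_b\subset E_b$, so (21) gives $\bar Y\le CR$. Conversely, each application of $\mathcal D$ introduces a Hausdorff error of at most $C\bar Y/K^2$. By (2), a composition of $j$ consecutive maps $\mathcal S_b$ has Lipschitz constant $Me^{-\varepsilon j}$. Telescoping gives
$$\|E_b\|\le\bar Y+C\bar Y/(K^2\varepsilon)\le C\bar Y.$$

Between integer times, $e(t)=\Phi_\theta(t,b)e(b)+O(\bar\zeta)$ with $b=\lfloor t\rfloor$. Hence every admissible trajectory satisfies $|x(t)|\le C(\bar\zeta+\bar Y+\rho)$. The box with this half-side, centred at the origin, has $w\le CR$. This completes the proof of Theorem 3. $\blacksquare$

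**Remark 2.** The guarantee $O(\sqrt t)$ in Theorem 3(i) cannot be replaced by $O(\varphi(t))$ for any fixed positive $\varphi=o(\sqrt t)$. Choose increasing integers $b_i$ with $\varphi(b_iP)\le4^{-i}\sqrt{b_i}$, and take
$$a_b=\sum_{i\ge1}2^{-i}b_i^{-1/2}1_{\{b<b_i\}}.$$
Then $\|a\|_2\le1$, so (18) gives $R<\infty$, while (17) gives $w(b_iP)/\varphi(b_iP)\to\infty$.

## VI. Conclusion

Boundedness of an LPV system with an arbitrarily varying parameter does not pass to its causal, continuous, finite-order interval predictors. Some additional hypothesis, such as the matrix inequalities of [1], is therefore necessary for every such design. Without one, the optimal worst-case growth of the intervals is linear, and a planar oscillator already forces growth of order nearly $\sqrt t$. With a decay rate $\varepsilon$, the same mechanism forces overestimation factors of order $1/\varepsilon$ and $1/\sqrt\varepsilon$ at any fixed order.

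Two questions are not settled here. The first is whether linear growth can be forced when $A(\Pi)$ is a polytope. The second is whether the bound $\kappa_m\ge c/(m\sqrt\varepsilon)$ for the oscillator, which is sharp at $m=3$ and at $m$ of order $\varepsilon^{-1/2}$, is also sharp in between.
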